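# The Communication Cost of Multi-Task Representation Learning in Low-Noise Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $T$ linear contextual bandits in dimension $d$, each played for $N$ rounds by its own node, whose parameters span an unknown subspace of dimension $r$. Lin, Moothedath and Vaswani gave a low-noise algorithm in which every node sends $dr$ numbers per iteration. We determine how much communication the problem needs. With a fixed number of Gaussian arms and per-node budgets totalling $\ell$ bits, the minimax regret at low noise is of order
$$T\min\Big\{N,\ d,\ r+\frac{dr}{T}+\frac{d^2r}{\ell}\Big\}.$$
This holds for $N\le e^d$, apart from a $\log^2N$ gap when $\ell$ is close to $dr$. The main step is a lower bound for *noiseless* Gaussian regression. Nodes with $m\le d/4$ exact equations each need $\Omega(d^2/m)$ bits to reach constant correlation with the solution, for any number of nodes and rounds of interaction.

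## 1. Introduction

A contextual bandit learner repeatedly chooses among arms described by feature vectors and sees only the reward of its choice. When many such problems share a low-dimensional representation, pooling their data lowers the regret of each. If the tasks live on different devices, pooling costs communication.

Lin, Moothedath and Vaswani (2024), henceforth LMV, study this problem with Gaussian features and a small noise-to-signal ratio. Their algorithm, LRRL-AltGDMin, alternates local least squares with a gradient step on the shared representation. For well-conditioned tasks of constant norm, their stated regret bound is $\tilde O(T\sqrt N)$, and each iteration communicates $Tdr$ numbers. The representation itself has only $dr$ parameters. We ask how far regret and communication can be improved together.

The difficulty is the low noise. Standard lower bounds for distributed estimation use the Fisher information of a sample or a strong data processing inequality, and they vanish with the noise variance. Without noise, distinct parameters give mutually singular data distributions. We show that the still unknown part of the parameter acts as noise, even in a fully interactive protocol. This gives a lower bound valid at every noise level, which we match with a simple algorithm.

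## 2. Problem Setting

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\gamma$ for standard Gaussian measure. The letters $c,C$ denote positive absolute constants that may change between lines, and $C_K$ depends only on $K$. The expected maximum of $K$ independent standard Gaussians is $\Gamma_K$.

### 2.1 Problem Formulation

Node $t\in[T]$ has an unknown parameter $\theta_t\in\mathbb R^d$. In round $n\in[N]$ it privately sees $K\ge2$ arms $\phi_{n,t,1},\dots,\phi_{n,t,K}$. It chooses one, denoted $\phi_{n,t}$, and receives $\phi_{n,t}^\top\theta_t+\eta_{n,t}$. The regret is
$$\mathcal R_{N,T}=\mathbb E\sum_{n,t}\Big(\max_i\phi_{n,t,i}^\top\theta_t-\phi_{n,t}^\top\theta_t\Big).$$

Between rounds, the nodes write bits on a blackboard that all can read. They may use public and private coins. The blackboard and the public coins determine who writes next and when the next round starts. The number of exchanges is unrestricted, and data may be reused.

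### 2.2 Preliminaries

**Assumption 2.1 (Gaussian arms and noise).** All arms are $\mathcal N(0,I_d)$, all noise variables are $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$ known, and they are mutually independent.

**Assumption 2.2 (Shared representation).** The matrix $\Theta=[\theta_1,\dots,\theta_T]$ has known rank $r$, condition number at most $4$, and column norms in $[1/2,2]$. Also $r\le c_0\min\{d,T\}$ for a small absolute constant $c_0$.

These instances satisfy the incoherence condition of LMV with $\mu\le4$. Moreover, $\sigma_r(\Theta)^2\ge T/(64r)$.

**Assumption 2.3 (Budgets).** Node $t$ writes at most $\ell_t$ bits in total, where $\sum_t\ell_t\le\ell$. The policy chooses the budgets in advance, possibly using public coins. Each budget is zero or at least $\log_2d$.

This is the blackboard model of Barnes, Han and Özgür (2020), with unequal budgets and a minimum of one word per speaker. We let $\mathcal R^\star(\ell)$ be the minimax regret under these assumptions and set
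$$n^\star=r+\frac{dr}{T}+\frac{d^2r}{\ell}.$$

### 2.3 Contributions

We prove a communication lower bound for noiseless Gaussian regression that allows unrestricted interaction and any local sample sizes up to $d/4$ (Theorem 5.1). We deduce that $\mathcal R^\star(\ell)\gtrsim T\min\{N,d,n^\star\}$ for fixed $K$ and every $\sigma$ (Theorem 5.2). We then give a matching polynomial-time algorithm for $\sigma^2=O(1/\log^3N)$ (Theorem 5.3). This noise range contains that of LMV, who require $\sigma^2=O(N^{-1/2})$.

## 3. Related Work

**Multi-task learning.** AltGDMin and FedRep are due to Nayer and Vaswani (2023) and Collins et al. (2021). Ding, Du and Fang (2026) improve the sample complexity of first-order methods. For bandits with unit noise, Yang et al. (2020) and Cella et al. (2023) obtain regret $\tilde O(T\sqrt{rN}+\sqrt{drNT})$. These results give no lower bound on communication.

**Distributed estimation and bandits.** Zhang et al. (2013), Braverman et al. (2016) and Barnes et al. (2020) prove communication lower bounds for Gaussian models. Their bounds scale with the noise variance. We take from Barnes et al. the plan of bounding the score of the transcript one node at a time. Salgia and Zhao (2023) and Amani et al. (2023) study communication in linear bandits with a single common parameter and noisy rewards.

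**Noiseless regression.** Dagan, Kur and Shamir (2019) prove an $\Omega(d^2)$ one-way, two-party bound for finding an approximate null vector of $d-1$ Gaussian vectors. Sharan, Sidford and Valiant (2019) prove a memory–sample tradeoff, sharpened by OpenAI (2026a).

Closest in technique is OpenAI (2026b). For a signal of bounded density, it bounds the information in an $\ell$-bit message about $\Theta(d)$ exact equations by $O(\ell/d+d)$, conditionally on side information shown only to the analyst. We also use a density bound and hidden side information. However, an additive $d$ is already our whole information allowance, so that estimate cannot be summed over nodes. To our knowledge, the interactive $d^2/m$ bound is new. Our use of smooth random marginals is in the spirit of Klartag and Regev (2011).

## 4. The Proposed Algorithm

The algorithm keeps the greedy epochs of LMV and a variant of their truncated spectral step. Only a few nodes report in each epoch, using $O(d)$ bits each. The shared subspace is enlarged after every epoch.

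Let $C_1$ be a large absolute constant, take $c_0\le1/C_1$, and let $C_2\ge C_1$ be large in terms of $C_1$ and $K$. Put $m_0=\lceil C_2n^\star\rceil$. For $j\ge1$, set
$$m_j=2^jm_0,\qquad k_j=\min\Big\{T,\Big\lceil C_1r\max\Big(\frac d{m_0j^2},\log N\Big)\Big\rceil\Big\},$$
$$\epsilon_j^2=16\cdot4^{-j}+\sigma^2j^22^{-j},\qquad \tau_j^2=\epsilon_j^2+\sigma^2,\qquad \Delta_j=\frac{\tau_j}{\sqrt{m_j}}+\frac{\epsilon_j}{\sqrt d}.$$

**Algorithm 1.** Publicly draw independent uniform subsets $I_j\subset[T]$ of size $k_j$. Start with $U_1=\{0\}$ and $\hat\theta_t=0$. Let $P_j$ be the projection onto $U_j$. Run the following for $j=1,2,\dots$, stopping at round $N$.

1. **Play.** Each node plays greedily for $\hat\theta_t$ during $2m_j$ rounds, choosing the first arm if $\hat\theta_t=0$. It stacks the chosen features in $\Phi$ and the rewards in $y$.
2. **Local step.** Let $\Sigma$ be the second-moment matrix of the chosen feature, a known function of $\hat\theta_t$ and $K$. Set
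$$\hat\theta_t\leftarrow\hat\theta_t+\tfrac1{2m_j}P_j\Sigma^{-1}\Phi^\top(y-\Phi\hat\theta_t).$$
3. **Report.** Each $t\in I_j$ chooses, as a function of $\Phi P_j$, a matrix $R$ with $m_j$ orthonormal columns and $R^\top\Phi P_j=0$. It computes
$$\tfrac1{m_j}(R^\top\Phi)^\top\mathrm{clip}(R^\top y),$$
where each entry is clipped to $[-\tau_j,\tau_j]$. It rounds this vector to $\Delta_j\mathbb Z^d$ by independent unbiased rounding. It writes the result if its norm is at most $C\Delta_j\sqrt d$, and writes zero otherwise.
4. **Enlarge.** Let $U_{j+1}$ be the span of $U_j$ and the top $r$ left singular vectors of the matrix of reports.

## 5. Analysis

We begin with the main technical result. The transcript $\Pi$ includes the public coins.

**Theorem 5.1.** *Let $\theta\sim\mathcal N(0,I_d/d)$. Node $t$ holds $(A_t,A_t\theta)$, where the $A_t\in\mathbb R^{m_t\times d}$ are independent standard Gaussian matrices, independent of $\theta$, and $m_t\le d/4$. For every blackboard protocol with budgets $\ell_t\in\{0\}\cup[\log_2d,\infty)$,*
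$$\mathbb E\big\|\mathbb E[\theta\mid\Pi]\big\|\le\frac Cd\Big(\sum_tm_t\min\{\ell_t,d\}\Big)^{1/2}.$$
*This remains true if the data and coins of all nodes with $\ell_t\ge d$ are appended to $\Pi$.*

The left side is the largest expected inner product between $\theta$ and a unit vector computed from $\Pi$. Nodes can add noise privately, so the bound holds at every noise level.

The proof, in Appendix B, combines two estimates. If the posterior is spread out at some scale, its random marginals are smooth, and the score of the transcript behaves as it would with noise at that scale. Conversely, a small score keeps the posterior spread out, by isoperimetry. Taking a supremum over protocols turns these into a self-bounding inequality.

**Theorem 5.2.** *Under Assumptions 2.1–2.3, for all $N\ge1$, $\ell\ge0$ and $\sigma\ge0$,*
$$\mathcal R^\star(\ell)\ge c\,\frac{\Gamma_K}{K}\,T\min\{N,d,n^\star\}.$$

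**Theorem 5.3.** *Suppose Assumptions 2.1 and 2.2 hold, $3\le N\le e^d$, and $\ell\ge Cdr\log^2N$. Then Algorithm 1 satisfies Assumption 2.3, and*
$$\mathcal R_{N,T}\le C_KT\min\{N,\ n^\star(1+\sigma^2\log^3N)\}.$$
*Without any communication, the same bound is attainable with $d$ in place of $n^\star$.*

Both proofs are in Appendix C. For the following discussion, fix $K$ and let $\sigma^2=O(1/\log^3N)$ and $3\le N\le e^d$. The bounds match up to constants unless $dr<\ell<Cdr\log^2N$. In that window they differ by $O(\log^2N)$.

**Regret.** Suppose $N\ge d$ and $r\log^2N=o(\min\{d,T\})$. With unlimited communication, the optimal regret is $\Theta(r(d+T))$, with no growth in $N$. Attaining this order takes $\Theta(d\min\{d,T\})$ bits, whatever the rank. With $O(dr)$ bits, the regret is $\Theta(Td)$, the same order as with no communication.

**Communication complexity.** Suppose $1\ll\sqrt N\ll d$. Regret $O(T\sqrt N)$ then requires $\Omega(d^2r/\sqrt N)$ bits. The smallest number of tasks that LMV allow is $dr^3/\sqrt N$, up to logarithms. At that size, their algorithm sends about $d^2r^4/\sqrt N$ numbers per iteration. For bounded rank, only logarithmic factors and the word length can therefore be saved. With more tasks, their cost grows linearly in $T$, whereas the cost of Algorithm 1 does not.

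**Estimation.** The reduction in Appendix C.1 also applies to $m\le cd$ passive Gaussian samples per task. Estimating every $\theta_t$ to a small constant relative error, as in Theorem 5.3 of LMV, needs $\Omega(d^2r/m)$ bits even without noise.

## 6. Conclusion and Future Work

We determined the tradeoff between regret and communication for low-noise multi-task bandits with Gaussian arms. We have not determined the sharp dependence on $K$ or closed the $\log^2N$ window. Our lower bound also does not cover protocols that reallocate budgets after seeing data.

## A. Preliminaries

**Proposition A.1 (Known inequalities).**

(a) *(Beckner, 1975.) Let $k\ge2$, $k'=k/(k-1)$ and $\hat\nu(\xi)=\int_{\mathbb R^n}e^{i\xi^\top z}\nu(z)\,dz$. The sharp Hausdorff–Young inequality, together with $(k')^{k-1}\le e$, gives*
$$\int|\hat\nu|^k\le(2\pi)^n(e/k)^{n/2}\|\nu\|_{k'}^k.$$

(b) *(Borell, 1975, with the coarea formula.) If $w\ge0$ is Lipschitz and $\gamma(w>0)\le p\le1/2$, then*
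$$\int\|\nabla w\|\,d\gamma\ge c\sqrt{\log(1/p)}\int w\,d\gamma.$$

(c) *(Burkholder, 1988.) Let $X_s,Y_s$ be Hilbert-space martingales starting at zero, with $\|Y_s-Y_{s-1}\|\le\|X_s-X_{s-1}\|$. Then $\|Y_s\|_{L^p}\le C_p\|X_s\|_{L^p}$ for $1<p<\infty$, where $C_p$ depends only on $p$.*

(d) *(Tropp, 2011.) Let $Y$ be the sum of a uniform sample, drawn without replacement, from a finite family of positive semidefinite $r\times r$ matrices of norm at most $B$. With $\lambda=\lambda_{\min}(\mathbb EY)$,*
$$\mathbb P(\lambda_{\min}(Y)\le\lambda/2)\le re^{-\lambda/(8B)}.$$

We also use the standard fact that a law $Q$ with mean $a$ satisfies $\|a\|^2\le2\,\mathrm{KL}(Q\|\gamma)$.

**Lemma A.2 (Smoothness of random marginals).** *Let $d\ge24$, $d/2\le n\le d$ and $k=d/12$. Let $w:\mathbb R^n\to[0,B]$ be measurable, and put $\bar w=\int w\,d\gamma$. For $a\sim\mathcal N(0,I_n)$, let $p_a$ be the density of the image of $w\,d\gamma$ under $z\mapsto a^\top z/\sqrt d$. Then almost surely $p_a\in C^4$, and*
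$$\big(\mathbb E\|p_a^{(4)}\|_\infty^k\big)^{1/k}\le CB^{1/k}\bar w^{1-1/k}.$$

*Proof.* By scaling, take $B=1$. The Lebesgue density $\nu$ of $w\,d\gamma$ satisfies
$$\|\nu\|_{k'}^k\le\|\nu\|_\infty\bar w^{k-1}\le(2\pi)^{-n/2}\bar w^{k-1}.$$
We have $\hat p_a(\tau)=\hat\nu(\tau a/\sqrt d)$, and $\tau a/\sqrt d$ has density at most $(d/(2\pi\tau^2))^{n/2}$. Proposition A.1(a) gives
$$\mathbb E|\hat p_a(\tau)|^k\le(12e/\tau^2)^{n/2}\bar w^{k-1}.$$
Also $|\hat p_a|\le\bar w\le1$ and $n/(2k)\ge3$. Hence
$$\|\hat p_a(\tau)\|_{L^k}\le\min\{1,(12e/\tau^2)^3\}\,\bar w^{1-1/k}.$$
Apply Minkowski's inequality to $\int(1+\tau^4)|\hat p_a(\tau)|\,d\tau$ and use Fourier inversion. ∎

The next lemma is a local form of Glaeser's classical inequality for nonnegative functions.

**Lemma A.3.** *If $p\ge0$ is $C^4$ and $\|p^{(4)}\|_\infty\le H$, then for every $x$,*
$$p'(x)^2\le Cp(x)\Big(\int_{x-1}^{x+1}(1+|s|)^3p(s)\,ds+\frac H{(1+|x|)^2}\Big).$$

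*Proof.* Let $M=\int_{-1}^1p+H$. The cubic Taylor polynomial of $p$ at $0$ has $L^1[-1,1]$ norm at most $CM$, so its coefficients are at most $CM$ in absolute value. Thus $|p'(0)|$ and $\sup_{[-1,1]}|p''|$ are at most $M'=CM$. If $M'>0$, evaluate
$$0\le p(h)\le p(0)+p'(0)h+M'h^2/2$$
at $h=-p'(0)/M'$. This gives $p'(0)^2\le2M'p(0)$, which is trivial if $M'=0$. Translating and rescaling yields, for every $\eta>0$,
$$p'(x)^2\le Cp(x)\Big(\eta^{-3}\int_{x-\eta}^{x+\eta}p+\eta^2H\Big).$$
Take $\eta=1/(1+|x|)$. ∎

## B. Lower Bound for Noiseless Regression

Write $\theta=b/\sqrt d$, so that $b\sim\gamma$ and the labels are $y_t=A_tb/\sqrt d$. After the public coins are fixed, a protocol is a finite binary tree. For each vertex $\pi$, let $g_{t,\pi}(A_t,y_t)$ be the probability, over its private coins, that node $t$ gives all the answers required of it on the path to $\pi$. Given the data, $\pi$ is reached with probability $\prod_tg_{t,\pi}$.

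### B.1 Regular Protocols

Fix a tree, $d\ge24$, integers $1\le m_t\le d/2$, and numbers $1\le L_t\le d$ such that
$$\delta:=d^{-2}\sum_tm_tL_t\le1.$$
In particular, there are at most $d^2$ nodes and $\delta\ge d^{-2}$. Call a protocol on this tree *regular* if, for every node $t$ and leaf $\pi$:

- $g_{t,\pi}\ge e^{-L_t}$ everywhere;
- $g_{t,\pi}(A,y)$ is $C^1$ in $y$, with gradient bounded uniformly in $(A,y)$.

No estimate below depends on the size of that gradient bound. Define
$$f_{t,\pi}(b)=\mathbb E_Ag_{t,\pi}(A,Ab/\sqrt d),\qquad F_\pi(b)=\prod_tf_{t,\pi}(b).$$
For a leaf, $F_\pi(b)=\mathbb P(\Pi=\pi\mid b)$. The scores are
$$S_t=\nabla\log f_{t,\Pi}(b),\qquad S=\sum_tS_t,\qquad \mathbf S=(S_t)_t,$$
so that $\|\mathbf S\|^2=\sum_t\|S_t\|^2$. For a random vector $X$, put
$$[X]=\sup_{\lambda>0}\lambda^{3/2}\,\mathbb P(\|X\|>\lambda\sqrt d).$$

**Lemma B.1.** *Every regular protocol satisfies $[S]\le C[\mathbf S]$.*

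*Proof.* Let $\mathcal F_s$ be generated by $b$ and the first $s$ bits, and let $t(s)$ be the writer of bit $s$. Each $f_{t,\pi}$ at an internal vertex is a sum of such functions at leaves, so it is positive and $C^1$.

If node $t$ writes at $\pi$, then the next bit equals $i$ with conditional probability $f_{t,\pi i}(b)/f_{t,\pi}(b)$. The gradient of the logarithm of this probability has conditional mean zero. Thus $(\nabla\log f_{t,\Pi_{\le s}}(b))_t$ is a martingale from $0$ to $\mathbf S$, and only block $t(s)$ changes at step $s$.

It follows that the linear map
$$\mathcal TX=\sum_s\big(\mathbb E[X\mid\mathcal F_s]-\mathbb E[X\mid\mathcal F_{s-1}]\big)_{t(s)}$$
sends $\mathbf S$ to $S$. Since $t(s)$ is predictable, Proposition A.1(c) bounds $\mathcal T$ on $L^{5/4}$ and $L^2$ by absolute constants. Splitting $X$ at norm $x$ gives
$$\mathbb P(\|\mathcal TX\|>x)\le Cx^{-5/4}\mathbb E[\|X\|^{5/4};\|X\|>x]+Cx^{-2}\mathbb E[\|X\|^2;\|X\|\le x].$$
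Integrating the tail of $X=\mathbf S$ proves the claim. ∎

We next introduce side information that the protocol does not see. For each scale $\Lambda\in\{1,2,4,\dots\}$, take an independent $\xi_\Lambda\sim\gamma$ and set
$$z_\Lambda=b/\Lambda-\sqrt{1-\Lambda^{-2}}\,\xi_\Lambda,\qquad u_\Lambda=b-z_\Lambda/\Lambda.$$
Then $z_\Lambda\sim\gamma$, and it is independent of $u_\Lambda$ because their covariance is zero. Define
$$\bar F_{\pi,\Lambda}(u)=\int F_\pi(u+z/\Lambda)\,\gamma(dz),\qquad \rho_\Lambda=\frac{F_\Pi(b)}{\bar F_{\Pi,\Lambda}(u_\Lambda)}.$$
Given $(u_\Lambda,\Pi)$, the density of $z_\Lambda$ relative to $\gamma$ is $\rho_\Lambda$. Its logarithmic gradient is $S/\Lambda$.

**Lemma B.2.** *Every regular protocol satisfies $\mathbb P(\rho_\Lambda>e^d)\le C[S]\Lambda^{-3/2}$.*

*Proof.* Condition on $(u_\Lambda,\Pi)$ and write $\rho=\rho_\Lambda$. Let
$$\chi=\min\{1,(2d^{-1}\log\rho-1)_+\},\qquad w=\rho\chi^2.$$
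Markov's inequality gives $\gamma(w>0)\le e^{-d/2}$. Also $\|\nabla w\|\le5\rho\chi\|S\|/\Lambda$. Put $X=\|S\|/(\Lambda\sqrt d)$. Applying Proposition A.1(b) and averaging gives
$$\mathbb E\chi^2\le C\,\mathbb E[\chi X]\le\tfrac12\mathbb E\chi^2+C\,\mathbb E\min\{X,X^2\}.$$
Since $\mathbb P(X>x)\le[S](\Lambda x)^{-3/2}$, the last expectation is at most $6[S]\Lambda^{-3/2}$. Finally, $\chi=1$ when $\rho>e^d$. ∎

The next lemma goes in the opposite direction. It bounds the score where the posterior is spread out.

**Lemma B.3.** *Fix a regular protocol, a scale $\Lambda$, $J\ge1$ and $q\in[\Lambda^{-3/2},1]$. Put $\omega=(\xi_{\Lambda'})_{\Lambda'\ne\Lambda}$. Let $D$ be a measurable set of values of $(b,\Pi,\omega)$. Suppose $D$ has probability at most $q$ under every regular protocol that differs from the given one in at most one node. Then for every $\lambda>0$, the event*
$$G=D\cap\{\rho_\Lambda\le e^{Jd}\}\cap\{\|\mathbf S\|>\lambda\sqrt d\}$$
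*satisfies*
$$\mathbb P(G)\le Ce^{12J}\,\delta\,\Lambda^2\lambda^{-2}\,q^{1-12/d}.$$

*Proof.* Write $u=u_\Lambda$, $z=z_\Lambda$, $\xi=\xi_\Lambda$ and $k=d/12$. Note that $z$ is independent of $(u,\omega)$.

**Step 1: Discretizing the direction of the score.** Off $G$, set every $V_t=0$. On $G$, consider $S_t/\|\mathbf S\|$. If its length is below $1/(2d)$, set $V_t=0$. Otherwise obtain $V_t$ by rounding its length down to a power of two and its direction to a fixed $1/2$-net of the sphere of size at most $5^d$.

The discarded blocks carry at most a quarter of the squared norm. Therefore
$$\sum_t\langle S_t,V_t\rangle\ge\tfrac14\lambda\sqrt d\,\mathbf 1_G,\qquad \sum_t\|V_t\|^2\le\mathbf 1_G.\tag{1}$$
Each $V_t$ is a function of $(u,\omega,z,\Pi)$ with values in a fixed set of size at most $e^{3d}$.

**Step 2: A score for each label.** Fix $t$, and write $V=V_t$, $m=m_t$ and $A=A_t$, with rows $a_j^\top$. Condition on $(u,\omega)$. Put
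$$x=Az/\sqrt d,\qquad h_\pi(A,x)=g_{t,\pi}(A,Au/\sqrt d+x/\Lambda).$$
For a leaf $\pi$ and a value $v\ne0$, let
$$w(z)=\mathbf 1\{V(u,\omega,z,\pi)=v\}\prod_{t'\ne t}f_{t',\pi}(u+z/\Lambda).$$
On $\{\Pi=\pi,V=v\}$, the joint law of $(A,z)$ has density $h_\pi(A,x)w(z)$ relative to the product Gaussian law. Since $f_{t,\pi}\ge e^{-d}$ and $\rho_\Lambda\le e^{Jd}$ on $G$,
$$w\le B_\pi:=e^{(J+1)d}\bar F_{\pi,\Lambda}(u),\qquad \sum_{\pi,v}B_\pi\le e^{(J+4)d}.\tag{2}$$

Fix $j\le m$. Under the product Gaussian law, condition on $A$, $v^\top z$ and the coordinates $x_{-j}$ other than $x_j$. Then $z$ is standard Gaussian on an affine subspace of dimension $d-m\ge d/2$. This subspace does not depend on $a_j$.

Weight this conditional Gaussian by $w$. Let $\bar w$ be its total mass and $p$ the resulting density of $x_j$. Up to translation, $p$ is the density in Lemma A.2, with $a$ the component of $a_j$ parallel to the subspace. Thus $H=\|p^{(4)}\|_\infty$ satisfies
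$$(\mathbb E_{a_j}H^k)^{1/k}\le CB_\pi^{1/k}\bar w^{1-1/k}.\tag{3}$$

Define $s_j=p'(x_j)/p(x_j)$, with $s_j=0$ if $p(x_j)=0$ or $V=0$. Nonnegativity of $p$ implies $p'=s_jp$ also at its zeros.

For fixed $z$, the vector $s=(s_j)_j$ depends on $A$ only through
$$A'=A(I-vv^\top/\|v\|^2).$$
Indeed, changing $Av$ leaves the affine subspace through $z$ unchanged, and it translates $x_j$ and $p$ by the same amount.

**Step 3: The second moment of $s_j$.** We claim that
$$\mathbb Es_j^2\le Ce^{12J}q^{1-1/k}.\tag{4}$$
Let $\mathbb E_0$ denote expectation over $(u,\omega)$ and over $(A,v^\top z,x_{-j})$ under the product Gaussian law. Then
$$\mathbb Es_j^2=\sum_{\pi,v\ne0}\mathbb E_0\int h_\pi(A,x)\frac{p'(x_j)^2}{p(x_j)}\,dx_j.$$
Apply Lemma A.3. We interpret each of its two terms using a modified protocol. Throughout, $V$ remains the same function of $(u,\omega,z,\Pi)$.

*First term.* Let $Q_1$ be the experiment in which node $t$ adds $\zeta/\Lambda$ to its $j$th label before running the protocol, with $\zeta$ uniform on $[-1,1]$. This is a regular protocol. By Fubini's theorem, the first term contributes
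$$C\,\mathbb E_{Q_1}[(1+|x_j|)^3;V\ne0],$$
where $x_j=a_j^\top z/\sqrt d$ is the unperturbed value.

We have $\{V\ne0\}\subset D$. Under $Q_1$, the vector $\xi$ is independent of $(A,b,\Pi,\omega)$. Substituting the definition of $z$ and integrating out $\xi$ bounds the contribution by
$$C\,\mathbb E_{Q_1}\big[1+(\|a_j\|/\sqrt d)^3;D\big]+C\Lambda^{-3}\le Cq^{1-1/k}.$$
Here we used Hölder's inequality, the bound $\|(\|a_j\|/\sqrt d)^3\|_{L^k}\le C$, and $\Lambda^{-3}\le q$.

*Second term.* Now let $\zeta$ have density $\frac12(1+|\zeta|)^{-2}$. Let $\bar h_\pi(A,x_{-j})\le1$ be the average of $h_\pi$ with $x_j$ replaced by $\zeta$. The second term contributes $C\sum_{\pi,v}\mathbb E_0[H\bar h_\pi]$. Apply Hölder's inequality first in $a_j$, using (3), and then in the remaining variables and the sum. This gives
$$\sum_{\pi,v}\mathbb E_0[H\bar h_\pi]\le C\Big(\sum_{\pi,v}\mathbb E_0B_\pi\Big)^{1/k}\Big(\sum_{\pi,v}\mathbb E_0[\bar w\bar h_\pi]\Big)^{1-1/k}.$$
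By (2), the first factor is at most $Ce^{12J}$.

The last sum equals $Q_2(V\ne0)$, where $Q_2$ is the experiment in which node $t$ replaces its label $y_j$ by
$$\frac{a_j^\top u}{\sqrt d}+\frac\zeta\Lambda=(1-\Lambda^{-2})y_j+\frac{\sqrt{1-\Lambda^{-2}}}{\Lambda}\,\frac{a_j^\top\xi}{\sqrt d}+\frac\zeta\Lambda.$$
The set $D$ does not involve $\xi$. When computing $Q_2(D)$, we may therefore regard $(\xi,\zeta)$ as private coins of node $t$. The resulting protocol is regular, so $Q_2(V\ne0)\le Q_2(D)\le q$. This proves (4).

**Step 4: Integration by parts.** We have
$$\langle\nabla f_{t,\pi}(b),v\rangle=\frac\Lambda{\sqrt d}\,\mathbb E_A\langle Av,\nabla_xh_\pi(A,x)\rangle.$$
Integrate against $w\,d\gamma$, and integrate the $j$th summand by parts in $x_j$. This is justified because $h_\pi$ and its gradient are bounded, while $p$ and $p'=s_jp$ are integrable. Summing over $(\pi,v)$ gives
$$\mathbb E\langle S_t,V\rangle=-\frac\Lambda{\sqrt d}\,\mathbb E\langle AV,s\rangle.$$

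Condition on $(u,\omega,z,\Pi)$, which fixes $V=v$. The density of $A$ relative to its Gaussian law is now $h_\pi/f_{t,\pi}\le e^{L_t}$, so its relative entropy is at most $L_t$. Under the Gaussian law, $Av/\|v\|$ is standard and independent of $A'$. The chain rule for relative entropy therefore gives, under our conditioning,
$$\mathbb E\big\|\mathbb E[Av\mid A']\big\|^2\le2L_t\|v\|^2.$$
Since $s$ is a function of $A'$, Cauchy–Schwarz and (4) yield
$$\mathbb E\langle S_t,V_t\rangle\le Ce^{6J}\Lambda\Big(\frac{m_tL_t}d\,q^{1-1/k}\,\mathbb E\|V_t\|^2\Big)^{1/2}.$$
Sum over $t$, use Cauchy–Schwarz again, and apply (1):
$$\tfrac14\lambda\sqrt d\,\mathbb P(G)\le Ce^{6J}\Lambda\big(\delta d\,q^{1-1/k}\,\mathbb P(G)\big)^{1/2}.$$
Rearranging proves the lemma. ∎

**Proposition B.4.** *If $\delta\le c$, every regular protocol satisfies $\mathbb E\|\mathbb E[b\mid\Pi]\|\le C\sqrt{\delta d}$.*

*Proof.* Let $W$ be the supremum of $[S]$ over regular protocols. We first show that it is finite. Always $\rho_1\le e^{\sum_tL_t}\le e^{d^2}$. Apply Lemma B.3 with $\Lambda=q=1$, $J=d$ and $D$ the whole space:
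$$\mathbb P(\|\mathbf S\|>\lambda\sqrt d)\le C\delta e^{12d}\lambda^{-2}.\tag{5}$$
Lemma B.1 now gives $W<\infty$.

Next we show that, for every regular protocol and every $\lambda>0$,
$$\lambda^{3/2}\,\mathbb P(\|\mathbf S\|>\lambda\sqrt d)\le C\delta^{3/4}(1+W).\tag{6}$$
This is trivial for $\lambda\le\sqrt\delta$ and follows from (5) for $\lambda\ge e^{24d}$. In the remaining range, let $\Lambda_*$ be the largest power of two not exceeding $\lambda/\sqrt\delta$. Then $1\le\Lambda_*\le e^{25d}$.

Let $D_1$ be the whole space, and let $D_\Lambda=\{\rho_{\Lambda/2}>e^{3d}\}$ for $\Lambda\ge2$. Changing one node multiplies $F_\pi$ by a function with values in $[e^{-d},e^d]$. Hence, on $D_\Lambda$, the changed protocol's own $\rho_{\Lambda/2}$ exceeds $e^d$. By Lemma B.2, the hypothesis of Lemma B.3 holds with
$$q_\Lambda=\min\{1,C(1+W)\Lambda^{-3/2}\}\ge\Lambda^{-3/2}.$$
For $\Lambda\le\Lambda_*$ we have $q_\Lambda^{-12/d}\le\Lambda^{18/d}\le C$.

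If $\rho_{\Lambda_*}\le e^{3d}$, then $D_\Lambda$ holds at the smallest scale $\Lambda$ with $\rho_\Lambda\le e^{3d}$. Lemma B.2 and Lemma B.3 with $J=3$ therefore give
$$\mathbb P(\|\mathbf S\|>\lambda\sqrt d)\le CW\Lambda_*^{-3/2}+\frac{C\delta(1+W)}{\lambda^2}\sum_{\Lambda\le\Lambda_*}\Lambda^{1/2}.$$
The sum is geometric and $\Lambda_*\asymp\lambda/\sqrt\delta$, so (6) follows.

By (6) and Lemma B.1, $W\le C\delta^{3/4}(1+W)$. Since $W$ is finite and $\delta$ is small, $W\le C\delta^{3/4}$. Integrating the tail gives
$$\mathbb E\|S\|\le3W^{2/3}\sqrt d\le C\sqrt{\delta d}.$$
Finally, $\int bF_\pi\,d\gamma=\int\nabla F_\pi\,d\gamma$, so $\mathbb E[b\mid\Pi]=\mathbb E[S\mid\Pi]$. ∎

### B.2 Proof of Theorem 5.1

Let $\delta_0=d^{-2}\sum_tm_t\min\{\ell_t,d\}$. Remove silent nodes, and make the coins of nodes without data public. We may assume $0<\delta_0\le c$, since $\mathbb E\|\theta\|\le1$. Then $d$ is large and at most $\delta_0d^2$ nodes remain.

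**Large budgets.** Reveal the data and coins of every node with $\ell_t>d/20$. By Jensen's inequality, this can only increase the quantity to be bounded. These nodes hold $h\le20\delta_0d$ equations.

Conditionally on what was revealed, $b=b_0+Ub'$. Here $b_0$ is the known projection onto the span of the revealed rows, $U$ is an orthonormal basis of its complement, and $b'$ is standard Gaussian in dimension $d'=d-h\ge d/2$. Also $\mathbb E\|b_0\|\le\sqrt h$.

Each remaining node can simulate its data from $(A_tU,A_tUb')$ and private coins. The bits of the revealed nodes are determined by the earlier bits. We thus have a protocol for $b'$ with $m_t\le d'/2$ and $\ell_t\le d/20$. If no node remains, we are done.

**Regularization.** Let each node add a small independent Gaussian perturbation to its labels. This gives the required differentiability. As the perturbation tends to zero, each $g_{t,\pi}$ is recovered almost everywhere. Each node's data have a density, so the law of $(b',\Pi)$ converges in total variation.

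Next let each node, with probability $d^{-4}$, replace all its answers by fair bits. Then
$$g_{t,\pi}\ge d^{-4}2^{-\ell_t}\ge e^{-4\ell_t}.$$
The protocol is now regular in dimension $d'$, with $L_t=4\ell_t$ and $\delta\le16\delta_0$.

For a small enough perturbation, the old and new transcripts can be coupled, with the same $b'$, to differ with probability at most $\delta_0$. We have
$$\mathbb E\|\mathbb E[b'\mid\Pi]\|=\max_{\|a(\cdot)\|\le1}\mathbb E\langle a(\Pi),b'\rangle,$$
so the modifications change this quantity by at most $2\sqrt{\delta_0d}$. Apply Proposition B.4, add $\sqrt h$, and divide by $\sqrt d$. ∎

## C. Regret Analysis Proofs

### C.1 Proof of Theorem 5.2

Condition on the public coins and put a prior on $\Theta$. Let $\mathcal H$ contain everything node $t$ knows before round $n$, with the new arms independent of $(\mathcal H,\Theta)$. The node's expected regret in that round is at least
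$$\Gamma_K\big(\mathbb E\|\theta_t\|-\mathbb E\|\mathbb E[\theta_t\mid\mathcal H]\|\big).\tag{7}$$
We give every node the features and noiseless rewards of all its arms from earlier rounds. These are $m=K(n-1)$ independent Gaussian equations, from which it can simulate its bandit feedback.

**First prior.** Split the tasks into $r$ groups whose sizes differ by at most one. The tasks in a group share one parameter, drawn from $\mathcal N(0,I_d/d)$ independently across groups.

Let $\bar\ell=\min\{\ell,Td\}$. At least half of the groups satisfy
$$\sum_{t\in\text{group}}\min\{\ell_t,d\}\le2\bar\ell/r,$$
and these groups contain at least $T/4$ tasks. Fix one of those tasks $t$. Make the parameters, past data and coins of the other groups public. Raise the budget of node $t$ to at least $d$, and reveal its past data and coins. For $m\le d/4$, Theorem 5.1 gives
$$\mathbb E\|\mathbb E[\theta_t\mid\mathcal H]\|\le\frac Cd\sqrt{m(2\bar\ell/r+d)}.$$
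This is at most $1/2$ whenever $n-1\le(c/K)\min\{d,d^2r/\bar\ell\}$. Since $\mathbb E\|\theta_t\|\ge0.9$, each such round has total regret at least $0.1\,\Gamma_KT$ by (7).

**Second prior.** Draw the $\theta_t$ independently and uniformly from the unit sphere of a known $r$-dimensional subspace. Other tasks then carry no information about $\theta_t$. For $m<r$, symmetry shows that its posterior mean is its projection onto the $m$ measured directions within the subspace. This has expected norm at most $\sqrt{m/r}$. Each round with $n-1\le r/(4K)$ therefore has total regret at least $\Gamma_KT/2$.

**Restriction to the instance class.** If $c_0$ is small, each prior satisfies Assumption 2.2 with probability at least $1-10^{-4}$. This follows from the singular value bounds for tall matrices with independent isotropic sub-Gaussian rows (Vershynin, 2018, Theorem 4.6.1). We apply them to the $d\times r$ matrix of group parameters and the $T\times r$ matrix of coordinates, respectively.

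Given $\Theta$, the expected regret of task $t$ in any round lies in $[0,2\Gamma_K\|\theta_t\|]$. Both priors have $\mathbb E\|\theta_t\|^2=1$. By Cauchy–Schwarz, instances outside the class contribute at most $0.02\,\Gamma_KT$ per round.

Sum over the rounds identified above, up to round $N$, and take the better of the two bounds. Since $d^2r/\bar\ell=\max\{d^2r/\ell,dr/T\}$, the theorem follows. ∎

### C.2 Proof of Theorem 5.3

Every policy has regret at most $4\Gamma_KNT$. We may assume $m_0\le N$, since otherwise no bits are sent and this bound suffices. In particular, $r\le N$.

**Communication.** A volume comparison shows that a ball of radius $C\Delta_j\sqrt d$ contains $e^{O(d)}$ points of $\Delta_j\mathbb Z^d$. Each report thus takes $O(d)$ bits. At most $\log_2N$ epochs are completed, so the total is
$$Cd\sum_jk_j\le CC_1\big(d^2r/m_0+dr\log^2N\big)\le\ell.$$
The sets $I_j$ fix the budgets in advance.

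**Subspace error.** Let $e_t=(I-P_j)\theta_t$, and suppose $\max_t\|e_t\|\le\epsilon_j$. This holds for $j=1$. We show that it holds for $j+1$ except with probability $3N^{-2}$.

Since $\hat\theta_t\in U_j$, the greedy choice depends only on the components of the arms in $U_j$. Hence $\Phi(I-P_j)$ has independent $\mathcal N(0,I-P_j)$ rows and is independent of $\Phi P_j$. The matrix $R$ exists because $\dim U_j\le jr\le m_j$. It follows that $(R^\top\Phi,R^\top y)$ consists of $m_j$ independent Gaussian regression samples for $e_t$, with noise variance $\sigma^2$.

Consider a report before the norm test. By Gaussian integration by parts, its mean is $c_te_t$, where
$$c_t=\mathbb P\big(|\mathcal N(0,\|e_t\|^2+\sigma^2)|\le\tau_j\big)\ge2/3.$$
The clipped labels are bounded by $\tau_j$, and the rounding errors are conditionally independent, centered and bounded by $\Delta_j$. The centered report therefore has sub-Gaussian norm at most $C\Delta_j$.

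We have $k_j\le d^2+1$ and $e^{-2d}\le N^{-2}$. Standard net bounds show that, except with probability $2N^{-2}$, every report passes the norm test and the report matrix satisfies
$$Y=[c_te_t]_{t\in I_j}+Z,\qquad \|Z\|\le C\Delta_j(\sqrt d+\sqrt{k_j}).$$
Let $\hat P$ project onto the top $r$ left singular vectors of $Y$. The signal matrix has rank at most $r$, so $\|(I-\hat P)Y\|\le\|Z\|$. Consequently,
$$\|(I-\hat P)[e_t]_{t\in I_j}\|\le3\|Z\|.$$

By Proposition A.1(d), $\sigma_r(\Theta_{I_j})^2\ge k_j/(128r)$ except with probability $N^{-2}$. If $k_j=T$, this holds surely. Every $\theta_t$ is then $\Theta_{I_j}x$ for some $x$ with $\|x\|\le C\sqrt{r/k_j}$. Therefore
$$\max_t\|(I-P_{j+1})\theta_t\|^2\le C\Big(\frac{\epsilon_j^2+\sigma^2}{m_j}+\frac{\epsilon_j^2}d\Big)\Big(\frac{dr}{k_j}+r\Big).$$
The parameters satisfy
$$k_jm_j\ge C_1dr2^j/j^2,\qquad m_j\ge C_1r2^j,\qquad \min\{k_j,d\}\ge C_1r.$$
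The error bound is thus at most $C\epsilon_j^2/C_1\le\epsilon_j^2/4\le\epsilon_{j+1}^2$, as required.

**Local error.** Fix $t$. Let $a_j$ be the expectation of $\|\hat\theta_t-\theta_t\|^2$ at the start of epoch $j$, restricted to the event that all subspace bounds so far hold.

The local step has conditional mean $P_j\theta_t$. Each one-dimensional marginal of a chosen feature has fourth moment at most $C_K$, and $\|\Sigma^{-1}\|\le C_K$. A variance calculation gives
$$a_{j+1}\le\epsilon_j^2+C_K\frac{\dim U_j}{m_j}(a_j+\sigma^2)\le2\epsilon_j^2+\frac{a_j}{16},$$
provided $C_2$ is large. Since $a_1\le4$, induction yields $a_j\le16\epsilon_j^2$.

**Regret.** For a fixed estimate, a greedy round has expected regret
$$\Gamma_K\|\theta_t\|\big(1-\cos\angle(\hat\theta_t,\theta_t)\big)\le4\Gamma_K\|\hat\theta_t-\theta_t\|^2,$$
where the cosine is taken to be zero if $\hat\theta_t=0$. The failure events contribute at most $C_KT$ in total. Hence
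$$\mathcal R_{N,T}\le C_KT\Big(1+\sum_{j\le1+\log_2N}m_j\epsilon_j^2\Big)\le C_KTn^\star(1+\sigma^2\log^3N).$$

For the bound without communication, take $U_j=\mathbb R^d$ and $m_0=\lceil C_2d\rceil$, and omit Steps 3 and 4. The local error and regret estimates apply unchanged, with $d$ in place of $n^\star$. ∎
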